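\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\NC}{\mathsf{N}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
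\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{Sharp conditions for the strong convergence of penalty dynamics with merely monotone data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study splitting dynamics that couple a penalty term $\beta(t)\B$ with a Tikhonov term $\eps(t)\Id$ to solve a monotone inclusion over the zeros of $\B$ in a Hilbert space. Peypouquet, Qu and Staudigl obtained strong convergence to the least-norm solution for coercive and cocoercive $\B$, under a Fitzpatrick-type condition and with slowly varying parameters. We show that coercivity and slow variation are superfluous. We then treat arbitrary maximally monotone $\B$, including bilinear games, for which the Fitzpatrick condition can fail for every choice of parameters. Under a constraint qualification and for regular parameters, the behavior is governed by a truncated Fitzpatrick gap. Trajectories converge strongly to the least-norm solution when this gap is $o(\eps)$. They are bounded for all upper-level data, which may involve one extra variable, if and only if it is $O(\eps)$. For $\eps\asymp t^{-r}$, $\beta\asymp t^{s}$ and a residual error bound of exponent $\theta$, convergence is guaranteed if and only if $r<\theta s$ and $r+s\le1$.
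\end{abstract}

\noindent\textbf{Keywords:} Hierarchical variational inequalities, penalty dynamics, Tikhonov regularization, error bounds

\noindent\textbf{MSC Classification:} 37L05, 47H05, 49J40, 90C25

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space.

\begin{problem}\label{prob}
The data are
\begin{itemize}
\item maximally monotone operators $\A,\B_2:\HH\to2^{\HH}$;
\item monotone operators $\D,\B_1:\HH\to\HH$ with Lipschitz constants $1/\eta$ and $1/\mu$;
\item the penalty operator $\B\eqdef\B_1+\B_2$, whose zero set $\CC\eqdef\zer(\B)$ is nonempty.
\end{itemize}
We look for the solution $z^*$ of least norm of
\begin{equation}\label{P}\tag{P}
0\in\Phi(x)\eqdef\A(x)+\D(x)+\NC_{\CC}(x).
\end{equation}
\end{problem}

The operator $\B$ is not assumed to be cocoercive or coercive. The next two examples show why this matters.

\begin{example}[Equilibrium selection]\label{ex:game}
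Consider a zero-sum game with payoff matrix $\K$, and let $X$ be the product of the two strategy simplices. Take $\B_1(x_1,x_2)=(\K x_2,-\K^{*}x_1)$ and $\B_2=\NC_X$. Then $\CC$ is the set of equilibria, and \eqref{P} selects among them. The operator $\B_1$ is skew, so it is not cocoercive unless $\K=0$.
\end{example}

\begin{example}[Primal-dual formulations]\label{ex:lift}
Dualizing a composite term in the upper-level problem adds a variable on which the constraint does not depend. The lifted penalty operator $(x,x')\mapsto(\B(x),0)$ is never coercive.
\end{example}

\subsection*{Our approach}

We work with the dynamical systems of Peypouquet, Qu and Staudigl \cite{PQS}. Given positive functions $\eps,\beta,\lambda,\gamma$, put
\[
\A_t\eqdef\A+\beta(t)\B_2,\qquad V_t\eqdef\D+\eps(t)\Id+\beta(t)\B_1,\qquad
q(t)\eqdef\J_{\lambda(t)\A_t}\big(x(t)-\lambda(t)V_t(x(t))\big),
\]
where $\J$ denotes the resolvent. The forward-backward system and its Tseng-type \cite{Tseng} counterpart are
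\begin{align}
\dot x(t)&=\gamma(t)\big(q(t)-x(t)\big),\tag{FB}\label{FB}\\
\dot x(t)&=\gamma(t)\big(q(t)-x(t)+\lambda(t)[V_t(x(t))-V_t(q(t))]\big).\tag{FBF}\label{FBF}
\end{align}
The analysis in \cite{PQS} compares $x(t)$ with the central path, that is, the zero of $\A_t+V_t$. This requires the path to move slowly. We use other comparison curves: a straight segment when $\B$ is cocoercive or a subdifferential, and short arcs of an auxiliary monotone flow in general.

\subsection*{Contributions and related literature}

The main results of \cite{PQS}, Theorems 13 and 16 there, give $x(t)\to z^*$ when $\B_2=0$ and $\B$ is cocoercive and coercive. They rest on the condition
\begin{equation}\label{ACs}
\beta(t)\Big[\varphi_{\B}\Big(z^*,\frac{p^*}{\beta(t)}\Big)-\sigma_{\CC}\Big(\frac{p^*}{\beta(t)}\Big)\Big]=o(\eps(t)),
\end{equation}
where $\varphi_\B$ is the Fitzpatrick function, $\sigma_\CC$ is the support function, and $p^*$ is a multiplier at $z^*$. They also require $|\dot\eps|+\dot\beta$ to be $o(\gamma\lambda\eps^2)$ for \eqref{FB}, and $o(\lambda^2\eps^3)$ for \eqref{FBF} with $\gamma=1$. For $\eps\asymp t^{-r}$, $\beta\asymp t^s$ and $\gamma\asymp1$, this forces $r+s<1/2$ and $r+s<1/3$, respectively. We prove the following.

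\begin{enumerate}
\item In the setting of \cite{PQS}, condition \eqref{ACs} and $\int_0^\infty\gamma\lambda\eps=\infty$ suffice. Coercivity and the scaling conditions can be dropped (Theorem \ref{th:A}).
\item Our main result, Theorem \ref{th:B}, also removes cocoercivity and \eqref{ACs}. Under a constraint qualification and a mild regularity condition on the parameters, it is enough that a \emph{truncated} gap be $o(\eps)$. This gap tends to zero for every maximally monotone $\B$. It is $O(\beta^{-\theta})$ under a residual error bound of exponent $\theta$.
\item The truncated gap gives the exact threshold for each individual $\B$. It is $O(\eps)$ if and only if trajectories are bounded for all upper-level data on $\HH\times\R$ (Theorem \ref{th:C}).
\item Under the error bound, the exact region of convergence for power laws is $r<\theta s$, $r+s\le1$ (Theorem \ref{th:D}).
\end{enumerate}

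Conditions of the type \eqref{ACs} originate with Attouch and Czarnecki \cite{AC10} and were extended to operators in \cite{BoCs,ACC}. The sequel \cite{QSP} to \cite{PQS} proves strong convergence of an inertial algorithm. It assumes a cocoercive forward penalty, a summability condition on the Fitzpatrick gap, and $z^*\in\operatorname{int}\dom\A$. For non-cocoercive lower levels, integrability of the Fitzpatrick gap yields weak convergence when the upper level is a minimization problem \cite{BCH}, and weak convergence of averages when it is a variational inequality \cite{BCCH}. Guarantees for averaged iterates are also given in \cite{LPS,DMSS}. These Fitzpatrick conditions already fail for matrix games with an interior equilibrium (Section \ref{sec:games}). We know of no earlier strong convergence theorem for \eqref{FBF} covering such problems, and of no converse like Theorem \ref{th:C}.

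Several ingredients come from earlier work. Iterative regularization goes back to Bakushinskii \cite{Bak}, and the tracking of paths of finite length to Attouch and Cominetti \cite{AC96}. For unpenalized monotone flows, Cominetti, Peypouquet and Sorin \cite{CPS} showed that a vanishing, nonintegrable $\eps$ of bounded variation suffices; see \cite{BGMS} for splitting dynamics. The Tikhonov curve of the constrained problem is used in \cite{QSP}, although we only need one fixed point of that curve at a time. We view both splittings as approximate proximal steps, as in \cite{Sva}, and our velocity bound adapts a classical argument of Kato \cite{Kato}.

\subsection*{Organization of the paper}

Section \ref{sec:prelim} introduces the truncated gap and constructs the comparison curves. Section \ref{sec:dyn} proves the convergence theorems, and Section \ref{sec:sharp} their converses. Applications are given in Section \ref{sec:appl}.

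\section{Preliminaries}\label{sec:prelim}

Our notation is that of \cite{BC}, with $\J_\T=(\Id+\T)^{-1}$ and with $\Pi$ for the metric projection. We use three standard facts.

\begin{fact}[{\cite[Proposition 20.38 and Theorem 23.48]{BC}}]\label{f:res}
Let $\T$ be maximally monotone. Then $\gr(\T)$ is sequentially closed in the weak $\times$ strong topology. If $\zer(\T)\ne\varnothing$, then $\J_{\tau\T}(x)\to\Pi_{\zer(\T)}(x)$ as $\tau\to\infty$, for every $x$.
\end{fact}

\begin{fact}[{\cite[Corollary 25.5]{BC}}]\label{f:sum}
If $\T_1,\T_2$ are maximally monotone and $0\in\operatorname{int}(\dom\T_1-\dom\T_2)$, then $\T_1+\T_2$ is maximally monotone.
\end{fact}

\begin{fact}[{\cite[Corollaires 2.1 and 2.2]{Bre}, applied to the inverse}]\label{f:ext}
A monotone operator with nonempty bounded range has a maximally monotone extension with bounded range and full domain.
\end{fact}

The \emph{Fitzpatrick gap} of a maximally monotone operator $\T$ is
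\[
G_\T(u,v)\eqdef\sup_{(y,w)\in\gr(\T)}\inner{v-w,y-u}=\varphi_\T(u,v)-\inner{u,v}.
\]
It is nonnegative by maximality, and it vanishes on $\gr(\T)$. The next lemma is known from the theory of enlargements \cite{BS}.

\begin{lemma}\label{l:gap}
Let $G_i=G_\T(u_i,v_i)$ for $i=0,1$, and let $k\in(0,1)$. Then
\begin{align}
G_\T\big((1-k)(u_0,v_0)+k(u_1,v_1)\big)&\le(1-k)G_0+kG_1+k(1-k)\inner{v_1-v_0,u_1-u_0},\label{conv}\\
\inner{v_1-v_0,u_1-u_0}&\ge-2G_0-2G_1.\label{almost}
\end{align}
\end{lemma}

\begin{proof}
The first inequality follows from the convexity of $\varphi_\T$ by expanding the inner product. Taking $k=1/2$ and using $G_\T\ge0$ gives the second.
\end{proof}

\subsection{Perturbed problems and the truncated gap}

The following two assumptions are in force for the rest of the paper.

\begin{assumption}\label{a:data}
The operators $\A+\NC_\CC$ and $\A+\beta\B_2$, $\beta>0$, are maximally monotone, and $\zer(\Phi)\neq\varnothing$.
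\end{assumption}

\begin{assumption}\label{a:par}
The functions $\eps,\beta,\lambda,\gamma:\R_{\ge0}\to\R_{>0}$ are continuous, $\eps$ is locally absolutely continuous and nonincreasing, $\eps(t)\to0$, and $\beta(t)\to\infty$.
\end{assumption}

We often omit the argument $t$, and write
\[
\alpha\eqdef\gamma\lambda,\qquad\M\eqdef\A+\D,\qquad\T_t\eqdef\M+\beta(t)\B,\qquad\Phi_t\eqdef\T_t+\eps(t)\Id=\A_t+V_t.
\]
By Fact \ref{f:sum}, the operators $\B,\M,\Phi,\T_t,\Phi_t$ are maximally monotone. Let $z^*=\Pi_{\zer(\Phi)}(0)$, and fix any $p^*\in\NC_\CC(z^*)$ with $-p^*\in\M(z^*)$. The left-hand side of \eqref{ACs} equals $G_{\beta(t)\B}(z^*,p^*)$.

For $\delta>0$, let $u_\delta\eqdef\J_{\Phi/\delta}(0)$ and write
\begin{equation}\label{udelta}
-\delta u_\delta=m_\delta+p_\delta,\qquad m_\delta\in\M(u_\delta),\quad p_\delta\in\NC_\CC(u_\delta).
\end{equation}
Monotonicity gives $\norm{u_\delta}\le\norm{z^*}$, and Fact \ref{f:res} gives $u_\delta\to z^*$ as $\delta\to0$.

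For $(u,p)\in\gr(\NC_\CC)$ and $R,\beta>0$, define the \emph{truncated gap}
\[
\Gamma_R(\beta;u,p)\eqdef\sup\big\{\inner{p-\xi,y-u}:\ \xi\in\beta\B(y),\ \norm{y-u}\le R,\ \norm{\xi}\le R\big\}.
\]
The important restriction is the one on $\xi$: only points with residual at most $R/\beta$ are tested. We say that $\B$ has an \emph{error bound of exponent} $\theta\in(0,1]$ if for every $R>0$ there are $c,\rho>0$ such that
\begin{equation}\label{EB}\tag{EB}
\dist(y,\CC)\le c\norm{b}^\theta\qquad\text{whenever }b\in\B(y),\ \norm y\le R,\ \norm b\le\rho.
\end{equation}

\begin{lemma}\label{l:trunc}
We have $0\le\Gamma_R(\beta;u,p)\le G_{\beta\B}(u,p)$, and $\Gamma_R(\beta;u,p)\to0$ as $\beta\to\infty$. Under \eqref{EB}, $\Gamma_R(\beta;u,p)=O(\beta^{-\theta})$.
\end{lemma}

\begin{proof}
The pair $(y,\xi)=(u,0)$ gives the lower bound, and the upper bound is clear. Since $0\in\B(u)$ and $p\in\NC_\CC(u)$, every pair in the supremum satisfies
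\begin{equation}\label{distb}
\inner{p-\xi,y-u}\le\inner{p,y-u}\le\norm p\dist(y,\CC).
\end{equation}
This proves the last claim. Now let $(y_n,\xi_n)$ be such pairs for $\beta_n\to\infty$. Then $(y_n)$ is bounded and $\B(y_n)\ni\xi_n/\beta_n\to0$. By Fact \ref{f:res}, all weak cluster points of $(y_n)$ lie in $\CC$. Hence $\limsup_n\inner{p,y_n-u}\le0$.
\end{proof}

\subsection{Straight paths approximate the least-norm zero of $\Phi$}

In this subsection $\B$ is either cocoercive or the subdifferential of a proper, convex, lower semicontinuous function $\Psi$.

\begin{lemma}\label{l:normal}
Let $(u,p)\in\gr(\NC_\CC)$ and $\zeta>0$. There is $p'\in\HH$ such that $\norm{p'-p}\le\zeta$ and $G_{\beta\B}(u,p')\le\zeta$ for all large $\beta$.
\end{lemma}

\begin{proof}
Put $y_\tau=\J_{\tau\B}(u+p)$. By Fact \ref{f:res}, $y_\tau\to\Pi_\CC(u+p)=u$. Fix $\tau$ so large that $p'\eqdef u+p-y_\tau\in\tau\B(y_\tau)$ satisfies $\norm{p'-p}\le\zeta$ and $\inner{p',y_\tau-u}\le\zeta/2$. Let $b\in\B(y)$ and $\beta>\tau$.

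Suppose that $\B$ is $\mu'$-cocoercive. Since $\inner{p',y-y_\tau}\le\tau\inner{b,y-y_\tau}$ and $\inner{b,y-u}\ge\mu'\norm b^2$,
\[
\inner{p'-\beta b,y-u}\le\frac\zeta2+\tau\inner{b,u-y_\tau}-(\beta-\tau)\mu'\norm b^2
\le\frac\zeta2+\frac{\tau^2\norm{u-y_\tau}^2}{4\mu'(\beta-\tau)}.
\]
Suppose instead that $\B=\partial\Psi$. Since $u$ minimizes $\Psi$,
\[
\inner{p',y-y_\tau}\le\tau\big(\Psi(y)-\Psi(y_\tau)\big)\le\tau\big(\Psi(y)-\Psi(u)\big)\le\beta\inner{b,y-u},
\]
so $\inner{p'-\beta b,y-u}\le\zeta/2$.
\end{proof}

\begin{proposition}\label{p:straight}
For every $\zeta>0$ there are $d,e\in\HH$ such that $y(t)\eqdef z^*+\eps(t)d$ and $v(t)\eqdef\eps(t)(y(t)+e)$ satisfy, for all large $t$,
\[
\norm{v}\le\zeta\eps,\qquad G_{\T_t}(y,v-\eps y)\le G_{\beta\B}(z^*,p^*)+\zeta\eps.
\]
\end{proposition}

\begin{proof}
Let $\nu=\min\{1,\zeta/(2+\norm{z^*})\}$, and choose $\delta$ with $\norm{u_\delta-z^*}\le\nu$. Lemma \ref{l:normal} gives $p'$ with $\norm{p'-p_\delta}\le\delta\nu$ and $G_{\beta\B}(u_\delta,p')\le\delta\nu$ for large $\beta$. Put
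\[
d=(u_\delta-z^*)/\delta,\qquad e=(m_\delta+p')/\delta,\qquad k=\eps/\delta.
\]
By \eqref{udelta}, $\norm{e+u_\delta}\le\nu$. For large $t$ we have $k\in(0,1)$ and
\[
(y,v-\eps y)=(1-k)(z^*,0)+k(u_\delta,\delta e).
\]
In particular, $\norm{y+e}\le\norm{y-u_\delta}+\nu\le2\nu\le\zeta$. Monotonicity of $\M$ gives $G_{\T_t}(u,m+p)\le G_{\beta\B}(u,p)$ for all $m\in\M(u)$ and $p\in\HH$. Hence \eqref{conv} yields
\[
G_{\T_t}(y,v-\eps y)\le G_{\beta\B}(z^*,p^*)+k\delta\nu+k\delta\norm e\nu\le G_{\beta\B}(z^*,p^*)+\eps\nu(2+\norm{z^*}).\qedhere
\]
\end{proof}

\subsection{Short arcs stay near the least-norm zero of $\Phi$}

We return to a general $\B$, and impose the constraint qualification
\begin{equation}\label{CQ}\tag{CQ}
0\in\operatorname{int}(\dom\A-\CC).
\end{equation}
It holds whenever $\CC$ meets $\operatorname{int}\dom\A$. By Fact \ref{f:sum}, it implies the maximality required in Assumption \ref{a:data}. We consider two conditions as $t\to\infty$:
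\begin{align}
\Gamma_R(\beta(t);z^*,p^*)&=O(\eps(t))\quad\text{for every }R>0,\label{bigO}\\
\Gamma_R(\beta(t);z^*,p^*)&=o(\eps(t))\quad\text{for every }R>0.\label{smallo}
\end{align}

\begin{lemma}\label{l:mult}
Assume \eqref{CQ}. For every $R>0$ there is $K>0$ such that $\norm\xi\le K(1+\norm v)$ whenever $t\ge0$, $\norm y\le R$ and
\begin{equation}\label{dec}
v=m+\xi+\eps(t)y,\qquad m\in\M(y),\quad\xi\in\beta(t)\B(y).
\end{equation}
\end{lemma}

\begin{proof}
Let $e\in\HH$. By \eqref{CQ}, $\rho e=c-a$ for some $\rho>0$, $c\in\CC$ and $a\in\dom\A$. Pick $m_a\in\M(a)$. Since $\inner{\xi,c-y}\le0$ and $\inner{m-m_a,y-a}\ge0$,
\[
\rho\inner{\xi,e}\le\inner{\xi+m-m_a,y-a}\le\big(\norm v+\eps(0)R+\norm{m_a}\big)(R+\norm a).
\]
So the vectors $\xi/(1+\norm v)$ form a weakly bounded set. By the uniform boundedness principle, this set is bounded.
\end{proof}

\begin{lemma}\label{l:static}
Assume \eqref{CQ} and \eqref{bigO}, and let $R>0$. There is $\Lambda\ge0$, equal to $0$ under \eqref{smallo}, with the following property. For every $\zeta>0$ there is $d\in\HH$ such that, for all large $t$,
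\[
\inner{v,y-z^*-\eps d}\ge-(\Lambda+\zeta)\eps\qquad\text{whenever }v\in\Phi_t(y),\ \norm{y-z^*}\le R,\ \norm v\le R.
\]
\end{lemma}

\begin{proof}
Decompose $v$ as in \eqref{dec}. By Lemma \ref{l:mult}, $\norm\xi\le R'$ for some $R'\ge R+2\norm{z^*}$ independent of $t,y,v$. Set $\Lambda=\limsup_{t\to\infty}\Gamma_{R'}(\beta;z^*,p^*)/\eps$. Choose $\delta$ with $\norm{u_\delta-z^*}(R+\norm{z^*})\le\zeta/2$, and put $d=(u_\delta-z^*)/\delta$. Note that $\norm{y-u_\delta}\le R'$. Monotonicity of $\M$ and \eqref{udelta} give
\begin{align*}
\inner{m+\xi,y-z^*}&\ge\inner{\xi-p^*,y-z^*}\ge-\Gamma_{R'}(\beta;z^*,p^*),\\
\inner{m+\xi,y-u_\delta}&\ge\inner{m_\delta+\xi,y-u_\delta}\ge-\delta\inner{u_\delta,y-u_\delta}-\Gamma_{R'}(\beta;u_\delta,p_\delta).
\end{align*}
For $\eps<\delta$, combine these with the weights $1-\eps/\delta$ and $\eps/\delta$, and add
\[
\inner{\eps y,y-z^*-\eps d}\ge\eps\inner{z^*,y-z^*}-\eps^2\inner{y,d}.
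\]
Since $\inner{z^*,y-z^*}-\inner{u_\delta,y-u_\delta}=\inner{z^*-u_\delta,y-z^*-u_\delta}\ge-\zeta/2$, we obtain
\[
\frac{\inner{v,y-z^*-\eps d}}{\eps}\ge-\frac{\Gamma_{R'}(\beta;z^*,p^*)}{\eps}-\frac\zeta2-\frac{\Gamma_{R'}(\beta;u_\delta,p_\delta)}{\delta}-\eps(R+\norm{z^*})\norm d.
\]
The last two terms tend to zero, by Lemma \ref{l:trunc} and Assumption \ref{a:par}.
\end{proof}

Lemma \ref{l:static} applies only where the residual $v$ is bounded, and we have no such bound along \eqref{FBF}. We therefore construct auxiliary arcs whose residual is bounded. This needs some regularity of the parameters.

\begin{assumption}\label{a:reg}
The function $\beta$ is locally absolutely continuous and nondecreasing, $\eps\beta\to\infty$, and there is $K_0>0$ with
\[
\frac{|\dot\eps|}{\eps}+\frac{\dot\beta}{\beta}\le K_0\,\alpha\eps\qquad\text{a.e.}
\]
\end{assumption}

Since $\log\beta\to\infty$, this assumption implies $\int_0^\infty\alpha\eps=\infty$.

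\begin{proposition}\label{p:arcs}
Assume \eqref{CQ}, \eqref{bigO} and Assumption \ref{a:reg}. There is $R\ge1$ such that, for every $\zeta\in(0,1)$, there are $t_*\ge0$ and $\ell\in(0,1]$ with the following property. If $t_*\le t_0<t_1$, $\int_{t_0}^{t_1}\alpha\eps=\ell$ and $0<h\le\zeta/(8R)$, then there are absolutely continuous $y,v:[t_0,t_1]\to\HH$ with
\[
v\in\Phi_t(y),\qquad\frac{d}{dt}(y+hv)=-\alpha v,\qquad\norm{y-z^*}\le\zeta,\qquad\norm v\le R.
\]
Under \eqref{smallo} one can take $\ell=1$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Initial point.} Let $y_0=\J_{\Phi_{t_0}}(z^*)$ and $v_0=z^*-y_0\in\Phi_{t_0}(y_0)$. Since $\eps(t_0)z^*-p^*\in\Phi_{t_0}(z^*)$, monotonicity gives $\norm{v_0}\le\norm{p^*}+\eps(0)\norm{z^*}$. So Lemma \ref{l:static} applies to $(y_0,v_0)$ with a radius independent of $t_0$. It provides fixed $\Lambda_0,d_0$ such that
\[
\norm{v_0}^2\le\eps(t_0)\big(\Lambda_0+1+\norm{v_0}\norm{d_0}\big)
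\]
for large $t_0$. Hence $\norm{y_0-z^*}=\norm{v_0}\to0$ as $t_0\to\infty$. We take $t_*$ so large that $\norm{v_0}\le\zeta/8$ and $\eps(t_0)\le1$ whenever $t_0\ge t_*$.

\textbf{Step 2: Construction of the arc.} Let $v\in\Phi_t(y)$, and write $v=m+\beta(t)b+\eps(t)y$ with $m\in\M(y)$ and $b\in\B(y)$. For every $t'$,
\begin{equation}\label{shift}
v+\Delta\in\Phi_{t'}(y),\qquad\Delta\eqdef\big(\eps(t')-\eps(t)\big)y+\big(\beta(t')-\beta(t)\big)b.
\end{equation}
Let $h\in(0,1]$ and $u=y+hv$. Then $y=\J_{h\Phi_t}(u)=\J_{h\Phi_{t'}}(u+h\Delta)$, and so
\begin{equation}\label{rescont}
\norm{\J_{h\Phi_{t'}}(u')-\J_{h\Phi_t}(u)}\le\norm{u'-u}+h\norm\Delta\qquad\text{for all }u'\in\HH.
\end{equation}
Thus the equation
\[
\dot u=-\frac\alpha h\big(u-\J_{h\Phi_t}(u)\big),\qquad u(t_0)=y_0+hv_0,
\]
has a continuous right-hand side that is Lipschitz in $u$. It has a $C^1$ solution on $[t_0,t_1]$. Put $y=\J_{h\Phi_t}(u)$ and $v=(u-y)/h$, and choose $b(t)\in\B(y(t))$ as above for each $t$. Then $v\in\Phi_t(y)$, $\dot u=-\alpha v$ and $(y,v)(t_0)=(y_0,v_0)$. The functions $y,v$ are continuous, so $b$ is bounded by Lemma \ref{l:mult}. Now \eqref{rescont} shows that $y$ and $v$ are absolutely continuous.

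\textbf{Step 3: Bound on $v$.} Let $[t_0,t_2]$ be the largest initial subinterval of $[t_0,t_1]$ on which $\norm{y-z^*}\le1$. By \eqref{shift} and the monotonicity of $\Phi_{t'}$,
\[
\inner{v(t')-v(t)-\Delta,\,y(t')-y(t)}\ge0.
\]
Divide by $(t'-t)^2$ and let $t'\to t$. This gives $\inner{\dot v-f,\dot y}\ge0$ a.e., where $f\eqdef\dot\eps y+\dot\beta b$. Since $\dot y=-\alpha v-h\dot v$,
\[
\alpha\inner{\dot v,v}\le\alpha\inner{f,v}+h\inner{f,\dot v}-h\norm{\dot v}^2\le\alpha\norm f\norm v+\frac h4\norm f^2.
\]
Put $N=1+\norm v^2$. By Lemma \ref{l:mult} and Assumption \ref{a:reg}, $\norm f\le K_1\alpha\eps\sqrt N$ a.e.\ on $[t_0,t_2]$, with $K_1$ independent of $\zeta,t_0,h$. Using $h\eps\le1$, we get $\dot N\le(2K_1+K_1^2)\alpha\eps N$. Since $N(t_0)\le2$ and $\ell\le1$,
\[
\norm v^2\le R^2\eqdef2\exp(2K_1+K_1^2)\qquad\text{on }[t_0,t_2].
\]

\textbf{Step 4: Bound on $y$.} Let $\nu=\zeta^2/64$. Take $\Lambda$ and $d$ from Lemma \ref{l:static}, for this $R$ and the tolerance $\nu/2$. Choose $\ell\in(0,1]$ with $\ell\Lambda\le\nu/2$, and $\ell=1$ if $\Lambda=0$. Enlarge $t_*$ so that the lemma applies for $t\ge t_*$ and $\eps(t_*)\norm d\le\nu$.

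Let $h\le\zeta/(8R)$ and $P=u-z^*-\eps d$. On $[t_0,t_2]$ we have $\norm{P-(y-z^*)}\le hR+\nu\le\zeta/4$. In particular, $\norm P\le2$ and $\norm{P(t_0)}^2\le(3\zeta/8)^2=9\nu$. Moreover,
\[
\frac12\frac d{dt}\norm P^2=-\alpha\inner{v,y-z^*-\eps d}-\alpha h\norm v^2-\dot\eps\inner{d,P}\le\Big(\Lambda+\frac\nu2\Big)\alpha\eps+2|\dot\eps|\norm d.
\]
Integration gives $\norm P^2\le9\nu+2\nu+4\nu<\zeta^2/4$. Hence $\norm{y-z^*}\le3\zeta/4<1$ on $[t_0,t_2]$, which forces $t_2=t_1$.
\end{proof}

\section{Penalty-regulated dynamical systems}\label{sec:dyn}

Let $L(t)\eqdef1/\eta+\eps(t)+\beta(t)/\mu$, which is a Lipschitz constant of $V_t$. From now on, a \emph{trajectory} is a solution of \eqref{FB} or \eqref{FBF} under the corresponding part of the next assumption.

\begin{assumption}\label{a:step}
There is $\kappa\in(0,1)$ such that:
\begin{itemize}
\item for \eqref{FBF}, $\lambda L\le1-\kappa$;
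\item for \eqref{FB}, $\lambda L\le2(1-\kappa)$, $\D$ is $\eta$-cocoercive, and $\B_1$ is $\mu$-cocoercive.
\end{itemize}
\end{assumption}

In both cases $\lambda\le2\mu/\beta$, so $2\lambda\eps\le\kappa$ for large $t$.

\subsection{Existence of solutions and a comparison inequality}

The argument leading to \eqref{rescont} also shows that $t\mapsto\J_{\lambda\A+\lambda\beta\B_2}(u)$ is continuous for each $u$. Both vector fields are therefore continuous, and Lipschitz in $x$ with a locally bounded constant. By the Cauchy--Lipschitz theorem, each initial point gives a unique global $C^1$ trajectory. We set $w\eqdef-\dot x/\alpha$.

\begin{lemma}\label{l:key}
Let $x$ be a trajectory, and let $t$ satisfy $2\lambda\eps\le\kappa$. For all $y,v\in\HH$,
\[
\inner{w-v,x-y}\ge\frac\eps2\norm{x-y}^2-2G_{\T_t}(y,v-\eps y)-\frac\lambda\kappa\norm v^2.
\]
The gap term vanishes if $v\in\Phi_t(y)$.
\end{lemma}

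\begin{proof}
Write $G=G_{\T_t}(y,v-\eps y)$, and recall that $(x-q)/\lambda-V_t(x)\in\A_t(q)$.

For \eqref{FBF}, $w=(x-q)/\lambda-V_t(x)+V_t(q)\in\Phi_t(q)$. The definition of $G$ gives $\inner{w-v,q-y}\ge\eps\norm{q-y}^2-G$. Also,
\[
\inner{w-v,x-q}\ge\frac\kappa\lambda\norm{x-q}^2-\norm v\norm{x-q}\ge\eps\norm{x-q}^2-\frac{\lambda}{2\kappa}\norm v^2.
\]
Add the two inequalities and use $\norm{x-y}^2\le2\norm{x-q}^2+2\norm{q-y}^2$.

For \eqref{FB}, $w=(x-q)/\lambda$. Let $(y',v')\in\gr(\T_t)$. Monotonicity of $\A_t$, cocoercivity and Young's inequality give
\begin{align*}
\inner{w-\eps x-v',q-y'}&\ge\inner{\D(x)-\D(y'),q-y'}+\beta\inner{\B_1(x)-\B_1(y'),q-y'}\\
&\ge-\tfrac14(L-\eps)\norm{x-q}^2.
\end{align*}
Thus $G_{\T_t}(q,w-\eps x)\le\frac14(L-\eps)\norm{x-q}^2$. By \eqref{almost},
\begin{align*}
\inner{w-v,q-y}&\ge\eps\inner{x-y,q-y}-\tfrac12(L-\eps)\norm{x-q}^2-2G\\
&\ge\tfrac\eps2\norm{x-y}^2-\tfrac L2\norm{x-q}^2-2G.
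\end{align*}
Add $\inner{w-v,x-q}\ge\frac{1-\kappa}{\lambda}\norm{x-q}^2-\frac\lambda{4\kappa}\norm v^2$, and use $\lambda L\le2(1-\kappa)$.
\end{proof}

\begin{lemma}\label{l:track}
Suppose that $\int_0^\infty\alpha\eps=\infty$. Let $\zeta\ge0$, and let $g\ge0$ satisfy $\alpha g\in L^1$. For large $t$, let $y$ be locally absolutely continuous with $\dot y\in L^1$, and let $v$ satisfy
\[
\norm v\le\zeta\eps,\qquad G_{\T_t}(y,v-\eps y)\le\zeta\eps+g.
\]
Then every trajectory satisfies $\limsup_{t\to\infty}\norm{x-y}^2\le c\eqdef8\zeta+6\zeta^2$.
\end{lemma}

\begin{proof}
Let $E=\norm{x-y}^2$. By Lemma \ref{l:key}, for almost every large $t$,
\begin{align*}
\tfrac12\dot E&=-\alpha\inner{w-v,x-y}-\inner{\alpha v+\dot y,x-y}\\
&\le\alpha\eps\big(-\tfrac12E+2\zeta+\tfrac12\zeta^2+\zeta\sqrt E\big)+2\alpha g+\norm{\dot y}\sqrt E.
\end{align*}
Since $\zeta\sqrt E\le E/4+\zeta^2$, we get $\dot E\le-\frac12\alpha\eps(E-c)+\omega(1+E)$, where $\omega=4\alpha g+\norm{\dot y}\in L^1$. So $F=\max\{E-c,0\}$ satisfies
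\[
\dot F\le-\tfrac12\alpha\eps F+\omega(1+c+F).
\]
By Gronwall's lemma $F$ is bounded, so the last term is integrable. Variation of constants and dominated convergence then give $F\to0$.
\end{proof}

In particular, taking $\zeta=0$, $g=0$ and $v=0$, trajectories follow any locally absolutely continuous central path of finite length.

\subsection{Strong convergence for cocoercive and potential penalties}

\begin{theorem}\label{th:A}
Let $\B$ be cocoercive, or the subdifferential of a proper, convex, lower semicontinuous function. Suppose that $\int_0^\infty\gamma\lambda\eps=\infty$ and that
\begin{equation}\label{ACmix}
G_{\beta(t)\B}(z^*,p^*)\le o(\eps(t))+g(t)\qquad\text{for some }g\ge0\text{ with }\gamma\lambda g\in L^1.
\end{equation}
Then every trajectory converges strongly to $z^*$.
\end{theorem}

\begin{proof}
Let $\zeta>0$, and apply Proposition \ref{p:straight} with $\zeta/2$. The curve $y=z^*+\eps d$ has finite length and converges to $z^*$. By \eqref{ACmix}, the pair $(y,v)$ satisfies the hypotheses of Lemma \ref{l:track}. Hence $\limsup\norm{x-z^*}^2\le8\zeta+6\zeta^2$, and $\zeta$ is arbitrary.
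\end{proof}

\begin{remark}
Condition \eqref{ACmix} follows from \eqref{ACs}, and also from the Attouch--Czarnecki integrability condition at the single pair $(z^*,p^*)$. The function $\beta$ need not be monotone or differentiable, and \eqref{CQ} is not required. Theorem \ref{th:A} contains \cite[Theorem 13]{PQS} and doubles its range of step sizes. It contains \cite[Theorem 16]{PQS} when $\lambda L$ stays away from $1$, as in the parameter examples given there. It also gives strong convergence for the two-penalty system of \cite[Section 4]{PQS}, whose ergodic convergence was proved there in a different parameter regime.
\end{remark}

\subsection{Strong convergence for merely monotone penalties}

\begin{theorem}\label{th:B}
Let $\B$ be as in Problem \ref{prob}, and let \eqref{CQ} and Assumption \ref{a:reg} hold.
\begin{itemize}
\item[(i)] Under \eqref{bigO}, every trajectory is bounded.
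\item[(ii)] Under \eqref{smallo}, every trajectory converges strongly to $z^*$.
\end{itemize}
In particular, convergence holds if $\B$ satisfies \eqref{EB} and $\eps\beta^\theta\to\infty$.
\end{theorem}

\begin{proof}
Fix $\zeta\in(0,1)$, and take $R,\ell,t_*$ from Proposition \ref{p:arcs}. Since $\lambda\le2\mu/\beta=o(\eps)$, we can choose $t_0\ge t_*$ such that $2\lambda\eps\le\kappa$ and $2\lambda R^2\le\kappa\zeta^2\eps$ for $t\ge t_0$. Define $t_n\uparrow\infty$ by $\int_{t_n}^{t_{n+1}}\alpha\eps=\ell$.

Fix $n$ and $0<h\le\zeta/(8R)$. Let $(y,v)$ be the arc on $[t_n,t_{n+1}]$, and put $u=y+hv$ and $E=\norm{x-u}^2$. Since $v\in\Phi_t(y)$, Lemma \ref{l:key} gives
\begin{align*}
\dot E&=-2\alpha\inner{w-v,x-y}+2\alpha h\inner{w-v,v}\\
&\le-\alpha\eps\norm{x-y}^2+\zeta^2\alpha\eps+2\alpha hR\norm w.
\end{align*}
We have $\norm{x-y}^2\ge E-2hR\sqrt E$ and $\sqrt E\le\norm{x-z^*}+2$. The functions $x,w,\alpha,\eps$ are bounded on $[t_n,t_{n+1}]$ and do not depend on $h$. Hence $\dot E\le-\alpha\eps(E-\zeta^2)+c_nh$, with $c_n$ independent of $h$. It follows that
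\[
E(t)\le\exp\Big(-\int_{t_n}^t\alpha\eps\Big)E(t_n)+\zeta^2+c_nh(t_{n+1}-t_n).
\]
Take square roots, use $\norm{u-z^*}\le\zeta+hR$, and let $h\to0$. The result is
\[
\norm{x(t)-z^*}\le\exp\Big(-\frac12\int_{t_n}^t\alpha\eps\Big)\norm{x(t_n)-z^*}+3\zeta,\qquad t\in[t_n,t_{n+1}].
\]
Iterating over $n$, we obtain
\[
\limsup_{t\to\infty}\norm{x(t)-z^*}\le3\zeta+\frac{3\zeta}{1-\exp(-\ell/2)}.
\]
This proves (i). Under \eqref{smallo} we have $\ell=1$ for every $\zeta$, and letting $\zeta\to0$ proves (ii). The last claim follows from Lemma \ref{l:trunc}.
\end{proof}

\begin{remark}
Every solvable problem satisfying \eqref{CQ} admits parameters for which (ii) applies to \eqref{FBF}. By Lemma \ref{l:trunc}, there are $\beta_n>0$ with $\beta_{n+1}\ge4\beta_n$ and $\Gamma_n(\beta;z^*,p^*)\le4^{-n}$ for all $\beta\ge\beta_n$. Take $\beta(t)=\beta_1\sqrt{1+t}$, $\gamma=1$ and $\lambda=1/(2L)$. Let $\log\eps$ be the piecewise affine function of $\log\beta$ with $\eps=2^{-n}$ at $\beta=\beta_n$. Then \eqref{smallo} holds. The slopes lie in $[-1/2,0)$, so $\eps\ge c\beta^{-1/2}$ for some $c>0$, and Assumption \ref{a:reg} follows.
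\end{remark}

\section{Sharpness of the conditions}\label{sec:sharp}

\subsection{A converse for every penalty operator}

If $\CC$ is a single point, there is nothing to select. A converse valid for every $\B$ should therefore leave room for an unconstrained variable, as in Example \ref{ex:lift}. One scalar variable is enough. On $\HH\times\R$, put $\tilde\B_i(x,a)=\B_i(x)\times\{0\}$, so that the feasible set is $\CC\times\R$. Call a pair $(\A,\D)$ on $\HH\times\R$ \emph{admissible} if the lifted problem satisfies \eqref{CQ} and Assumptions \ref{a:data} and \ref{a:step}, with the given $\eta$.

\begin{theorem}\label{th:C}
Fix $\B_1,\B_2$, one of the two systems, and parameters satisfying Assumptions \ref{a:par}--\ref{a:step}. The following are equivalent.
\begin{itemize}
\item[(a)] $\Gamma_R(\beta(t);u,p)=O(\eps(t))$ for all $(u,p)\in\gr(\NC_\CC)$ and all $R>0$.
\item[(b)] For every admissible pair, every trajectory of the lifted problem is bounded.
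\end{itemize}
If (a) fails, there is an admissible pair $(\A,0)$, with $\A$ of full domain and bounded range, for which every trajectory is unbounded.
\end{theorem}

\begin{proof}
The truncated gap of the lifted operator at $((u,a),(p,0))$ equals $\Gamma_R(\beta;u,p)$. So (a) implies (b) by Theorem \ref{th:B}(i).

Suppose that (a) fails at $(u,p)$ and $R$. Then there are $t_n\to\infty$ and $b_n\in\B(y_n)$ such that, with $\eps_n=\eps(t_n)$ and $\beta_n=\beta(t_n)$,
\[
\norm{y_n-u}\le R,\qquad\beta_n\norm{b_n}\le R,\qquad g_n\eqdef\inner{p-\beta_nb_n,y_n-u}>0,\qquad g_n/\eps_n\to\infty.
\]
For large $n$, define $I_n=[t_n',t_n]$ by $\int_{I_n}\alpha\eps=1$; then $t_n'\to\infty$. With $c=\exp(K_0)$, Assumption \ref{a:reg} gives $\eps_n\le\eps\le c\eps_n$ and $\beta\le\beta_n$ on $I_n$. Put $a_n=\sqrt{g_n/(2c\eps_n)}$. Then $a_n\to\infty$, and $\eps_na_n\to0$ because $g_n\le R\norm p$. Define
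\[
Y_0=(u,0),\quad W_0=(-p,0),\qquad Y_n=(y_n,a_n),\quad W_n(t)=-(\beta(t)b_n,0)-\eps(t)Y_n\quad(t\in I_n).
\]
The vectors $W_n(t)$ are uniformly bounded.

We claim that, along a subsequence, the pairs $(Y_0,W_0)$ and $(Y_n,W_n(t))$, $t\in I_n$, form a monotone set. Since $\inner{b_n,y_n-u}\ge0$, for $t\in I_n$ we have
\begin{align*}
\inner{W_n(t)-W_0,Y_n-Y_0}&=\inner{p-\beta(t)b_n,y_n-u}-\eps(t)\inner{y_n,y_n-u}-\eps(t)a_n^2\\
&\ge\tfrac12g_n-c\eps_nR(R+\norm u),
\end{align*}
which is positive for large $n$. Next, the $\HH$-components of all the vectors involved are bounded. So there is a constant $K$ such that, if $t\in I_n$, $t'\in I_j$ and $a_j\ge a_n$, then
\[
\inner{W_j(t')-W_n(t),Y_j-Y_n}\ge-K+(\eps_na_n-c\eps_ja_j)(a_j-a_n).
\]
For fixed $n$, the right-hand side tends to $+\infty$ as $j\to\infty$. Choosing the subsequence inductively proves the claim.

By Fact \ref{f:ext}, this set lies in the graph of a maximally monotone $\A$ with bounded range and full domain. Take $\D=0$. Then \eqref{CQ} holds and $Y_0$ solves the lifted problem, so the pair is admissible. By construction, $0\in\Phi_t(Y_n)$ for all $t\in I_n$. For large $n$, Lemma \ref{l:key} with $(y,v)=(Y_n,0)$ shows that every trajectory satisfies
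\[
\norm{x(t_n)-Y_n}\le\exp(-1/2)\norm{x(t_n')-Y_n}.
\]
Since $\norm{Y_n}\to\infty$, the trajectory cannot be bounded.
\end{proof}

\subsection{The exact region for power laws}

For $\eps_0,\beta_0,r,s>0$ and $\rho\in(0,1)$, consider
\begin{equation}\label{power}
\eps(t)=\eps_0(1+t)^{-r},\qquad\beta(t)=\beta_0(1+t)^s,\qquad\lambda(t)=\rho/L(t),\qquad\gamma(t)=1.
\end{equation}

\begin{theorem}\label{th:D}
Let $\theta\in(0,1]$, and consider either system with the parameters \eqref{power}. All trajectories converge to $z^*$, for all problems satisfying \eqref{CQ}, \eqref{EB} and Assumptions \ref{a:data} and \ref{a:step}, if and only if
\[
r<\theta s\qquad\text{and}\qquad r+s\le1.
\]
\end{theorem}

\begin{proof}
We have $\alpha\eps\asymp(1+t)^{-r-s}$ and $|\dot\eps|/\eps+\dot\beta/\beta=(r+s)/(1+t)$. In the stated region, Assumption \ref{a:reg} therefore holds and $\eps\beta^\theta\to\infty$. Theorem \ref{th:B} gives convergence.

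For the converse, let $\HH=\R^2$, $\D=0$ and $\B_2=0$. If $r+s>1$, take $\A=0$ and $\B(x)=(x_1,0)$, so that $z^*=0$. Then $\dot x_2=-\lambda\eps x_2$ for \eqref{FB}, and $\dot x_2=-\lambda\eps(1-\lambda\eps)x_2$ for \eqref{FBF}. Since $\lambda\eps\in L^1$, we have $x_2\not\to0$ unless $x_2(0)=0$.

If $r+s\le1$ and $r\ge\theta s$, take
\begin{equation}\label{counter}
\A(x)=(x_2-1,-x_1),\qquad
\B(x)=\Big(\operatorname{sign}(x_1)\min\{|x_1|^{1/\theta},|x_1|\},\ x_2-\Pi_{[-1,1]}(x_2)\Big).
\end{equation}
This $\B$ is $\theta$-cocoercive and coercive, and it satisfies \eqref{EB}. Moreover, $\zer(\Phi)=\CC=\{0\}\times[-1,1]$, so $z^*=0$. Once $\eps\le1$, the zero of $\Phi_t$ is $(\eps\chi,\chi)$, where $\chi(t)\in(0,1)$ solves
\[
(1+\eps^2)\chi+\beta\eps^{1/\theta}\chi^{1/\theta}=1.
\]
Both coefficients are smooth and nonincreasing in $t$. Thus $\chi$ is $C^1$ and nondecreasing, with a limit $\chi_\infty>0$, and the central path has finite length. By Lemma \ref{l:track}, every trajectory converges to $(0,\chi_\infty)\ne z^*$.
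\end{proof}

\begin{remark}
For $r=\theta s$, example \eqref{counter} satisfies \eqref{bigO}. So \eqref{smallo} cannot be replaced by \eqref{bigO} in Theorem \ref{th:B}(ii). For $\theta=1/3$, $r=1/10$ and $s=1/5$, the example satisfies all hypotheses listed in Theorems 13 and 16 of \cite{PQS}. Condition \eqref{ACs}, which appears in \cite[Proposition 4]{PQS} but is not repeated in those statements, must therefore be read as part of them. We have done so throughout.
\end{remark}

\begin{remark}
In Theorem \ref{th:B}, \eqref{CQ} cannot be weakened to Assumption \ref{a:data}. In $\R^2$, take $\B(x)=\B_1(x)=(-x_2,x_1)$, $\A=\NC_{\R\times\{0\}}$ and $\D(x)=x-(1,0)$. Then $\A+\NC_\CC=\NC_{\{0\}}$ is maximally monotone, $z^*=0$, and \eqref{EB} holds with $\theta=1$. The central path is $(1/(1+\eps),0)$. By Lemma \ref{l:track}, the trajectories of \eqref{FBF} converge to the infeasible point $(1,0)$.
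\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Equilibrium selection in zero-sum games}\label{sec:games}

Consider Example \ref{ex:game} with $\A=0$ and any monotone Lipschitz $\D$. The problem is solvable because $\CC$ is nonempty, convex and compact, and the backward step is the projection onto $X$. The graph of $\B^{-1}$ is a finite union of polyhedra. By Robinson's theorem \cite{Rob}, such multifunctions are locally upper Lipschitz, which at $0$ gives \eqref{EB} with $\theta=1$. Hence \eqref{FBF} with the parameters \eqref{power} converges to $z^*$ whenever $r<s$ and $r+s\le1$. The same argument covers every solvable problem whose lower level is a monotone affine variational inequality over a polyhedron.

Fitzpatrick conditions do not reach this case. Suppose that $z^*$ lies in the relative interior of $X$. Then $\inner{\B_1(y),y-z^*}=\inner{\B_1(z^*),y-z^*}=0$ for all $y\in X$, so
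\[
G_{\beta\B}(z^*,p^*)\ge\max_{y\in X}\inner{-\D(z^*),y-z^*}\qquad\text{for all }\beta>0.
\]
The right-hand side is positive unless $z^*$ already solves the upper-level problem over all of $X$. When it is positive, \eqref{ACs} fails. So does integrability of the gap against any nonintegrable step size.

\subsection{Semialgebraic penalties}

Let $\HH=\R^n$, and let $\B$ have a semialgebraic graph. For large $R$, the function
\[
\rho\mapsto\sup\{\dist(y,\CC):\ b\in\B(y),\ \norm y\le R,\ \norm b\le\rho\}
\]
is semialgebraic. It tends to $0$ with $\rho$, by compactness and Fact \ref{f:res}. It is therefore $O(\rho^\theta)$ for some $\theta=\theta(R)>0$, by the {\L}ojasiewicz inequality \cite[Section 2.6]{BCR}. By \eqref{distb}, each truncated gap decays like a power of $\beta$. The single choice
\[
\eps(t)=1/\log(2+t),\qquad\beta(t)=\sqrt{1+t},\qquad\lambda=1/(2L),\qquad\gamma=1
\]
thus satisfies \eqref{smallo} and Assumption \ref{a:reg}. With it, \eqref{FBF} converges to $z^*$ for every such problem satisfying \eqref{CQ}. The exponent need not be known, and $\A,\D$ need not be semialgebraic.

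\subsection{Linear inverse problems in primal-dual form}

Let $\K$ be a bounded linear operator, let $b$ be in its range, and take the lifted penalty $\B(x,x')=(\K^*(\K x-b),0)$, as in \cite[Section 5.2]{PQS}. It is cocoercive but not coercive. Suppose that $p^*=(\K^*\omega,0)$ for some $\omega$, which is automatic if $\K$ has closed range. Then
\[
G_{\beta\B}(z^*,p^*)=\sup_x\big\{\inner{\omega,\K x-b}-\beta\norm{\K x-b}^2\big\}\le\frac{\norm\omega^2}{4\beta}.
\]
Theorem \ref{th:A} gives strong convergence of the primal-dual trajectory as soon as $\eps\beta\to\infty$ and $\int_0^\infty\gamma\lambda\eps=\infty$.

\section{Conclusion}

Least-norm selection by penalty dynamics does not require a coercive or cocoercive penalty. For regular parameters and under \eqref{CQ}, the relevant quantity is the ratio of the truncated gap to $\eps$. If it tends to zero, trajectories converge strongly to the least-norm solution. If it is bounded, they are bounded. If it is unbounded, they are unbounded for some upper-level operator with one extra variable. When the ratio is bounded but does not vanish, convergence can fail; we have not determined whether it must fail for every such $\B$. Discrete-time and inertial versions of Theorem \ref{th:B} also remain to be studied.

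\end{document}
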